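\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Near-Optimal Polynomial Approximation to Analytic Matrix Functions
Using the Fewest Possible Arnoldi Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be analytic, and not a polynomial, in a domain $G \neq \C$, and let $k+s$ be the
largest number of zeros that $f-p$ can have in $G$ when $p$ is a polynomial of degree less
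than $k$. We show that $k+s$ is exactly the number of Arnoldi steps needed to approximate
$f(A)b$ to within a constant factor of the optimal 2-norm error from
$\mbox{span}(b,Ab,\ldots,A^{k-1}b)$, for all $b$ and all matrices $A$ with eigenvalues in $G$.
This number is attained by a minimal residual method, defined by a linear least squares
problem on a contour around the spectrum. Its factor depends only on $s$, the geometry, and the
size of the resolvent on the contour. If the numerical range of $A$ lies in $G$, the standard
Arnoldi approximation attains it too, with factor $9e^{8(s+1)\Delta}-8$, where $\Delta$ is the
quasihyperbolic diameter of the numerical range in $G$. For that approximation, exponential
growth in $(s+1)\Delta$ cannot be avoided. No extra steps are needed for $z^{\pm 1/2}$ and
$\log z$ in the right half-plane, or for $e^z$ in the strip $|\im z|<\pi$.
\end{abstract}

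\paragraph{2020 Mathematical subject classifications\,:}65F60; 65F10; 47A12; 30C55; 30E10

\noindent{\bf Keywords\,:} matrix functions, Arnoldi algorithm, instance optimality,
multivalent functions

\section{Introduction}
Let $A$ be a complex $n$ by $n$ matrix, let $b$ be a unit vector, and let $f$ be analytic in a
domain (a connected open set) $G \neq \C$ that contains the eigenvalues of $A$. We assume
throughout that $f$ is not a polynomial. The smallest 2-norm error with which $f(A)b$ can be
approximated from the Krylov space $\cK_k := \mbox{span}(b,Ab,\ldots,A^{k-1}b)$ is
\[
E_k = E_k(A,b) := \min_{p \in \cP_{k-1}} \| f(A)b - p(A)b \| ,
\]
where $\cP_j$ denotes the polynomials of degree at most $j$. The minimizer is a projection of
the unknown vector $f(A)b$. We ask how many steps of the Arnoldi algorithm are needed to
produce an approximation whose error is comparable to $E_k$.

After $m$ steps, and $m$ products with $A$, the algorithm has generated orthonormal vectors
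$q_1=b,q_2,\ldots,q_{m+1}$ and an upper Hessenberg matrix $H_{m+1,m}$ with
\begin{equation}
A Q_m = Q_{m+1} H_{m+1,m} , \qquad Q_j := [q_1,\ldots,q_j] . \label{arnoldi}
\end{equation}
We work in exact arithmetic and assume that no breakdown has occurred, since a breakdown makes
$f(A)b$ available exactly. With $H_m := Q_m^*AQ_m$, the usual approximation, known as
Arnoldi-FA, is $x_m^{FA} := Q_m f(H_m) e_1$. It satisfies \cite{Saad}
\begin{equation}
Q_m p(H_m) e_1 = p(A)b \quad (p \in \cP_{m-1}), \qquad
u(H_m) e_1 = Q_m^* u(A) b \quad (u \in \cP_m). \label{exact}
\end{equation}
The numerical range $W(A)$ contains $W(H_m)$, and it is shown in \cite{CP} that for every
matrix $M$ and every $\phi$ analytic near $W(M)$,
\begin{equation}
\| \phi(M) \| \le K \max_{z \in W(M)} |\phi(z)| , \qquad K := 1+\sqrt2 . \label{CP}
\end{equation}
Hence the Arnoldi-FA error is at most $2K$ times the error of best uniform polynomial
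approximation to $f$ on $W(A)$. This bound ignores both $b$ and the distribution of the
eigenvalues, and it gives nothing when $f$ has a singularity in $W(A)$.

For a rational function $f=N/D$, Chen, Greenbaum, and Wellen \cite{CGW}, building on
\cite{CGMM}, minimize the residual $\|N(A)b-D(A)x\|$ over $x \in \cK_k$ at the cost of
$\max\{\deg N,\deg D\}-1$ extra steps. The error of their method, Arnoldi-OR, is at most $E_k$
times the condition number of $D(A)$, wherever the eigenvalues of $H_k$ may lie. They also find
that Arnoldi-FA is often almost optimal, and they suggest that residual minimization could lead
to {\em a priori} bounds for it.

For Hermitian $A$, comparisons of Arnoldi-FA with $E_k$ are known in several cases. Rational
functions with real poles outside the spectral interval are treated in \cite{Amsel}, with a
delay of $\deg D-1$ steps. Stieltjes functions of positive definite matrices are treated in
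\cite{Schweitzer}, with no delay, and the best constant for that class is found in
\cite{ChenPersson}. A weaker comparison for the exponential appears in \cite{DGK}. For
non-Hermitian $A$ and $f(z)=1/z$, a near-optimality result is proved in \cite{ChenMeurant}. The
recent survey \cite{Survey} describes its extension to other functions as conjectural.

Here we show that, for arbitrary matrices and analytic functions, the question is decided by
counting zeros. For $k \ge 1$ define the {\em excess}
\begin{equation}
s_k = s_k(f,G) := \sup_{p \in \cP_{k-1}}
\#\{ \mbox{zeros of } f-p \mbox{ in } G \} - k , \label{excess}
\end{equation}
where zeros are always counted with multiplicity. Interpolation shows that $s_k \ge 0$. Our
main result is that {\em $k+s_k$ Arnoldi steps are sufficient and necessary} for an error bound
of the form $CE_k$. It has three parts.
\begin{itemize}
\item A minimal residual method, which we call Arnoldi-MR, has error at most $CE_k$ from step
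$k+s_k$ on. The constant depends only on $s_k$, on $G$, on a contour around the spectrum, and on
the size of the resolvent there. Singularities of $f$ may lie inside $W(A)$
(Theorem~\ref{thm:MR}).
\item If $W(A) \subset G$, the same holds for Arnoldi-FA, with a constant that depends only on
$s_k$ and on the quasihyperbolic diameter of $W(A)$ in $G$ (Theorem~\ref{thm:FA}).
\item If $m<k+s_k$, no method that sees $A$ only through $b,Ab,\ldots,A^mb$ satisfies such a
bound for all matrices with eigenvalues in $G$. When $G$ is convex, this remains true under the
restriction $W(A) \subset G$ (Theorem~\ref{thm:delay}).
\end{itemize}
Neither method requires knowledge of $s_k$.

Arnoldi-MR is derived in Section~\ref{sec:alg}, and the error bounds are proved in
Section~\ref{sec:bounds}. In Section~\ref{sec:examples} we compute or bound the excess for
standard functions. Section~\ref{sec:sharp} constructs problems showing in what sense the number
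of steps, the constant for Arnoldi-FA, and the residual are sharp.

\section{The Arnoldi-MR Algorithm} \label{sec:alg}
Fix a bounded open set that contains the eigenvalues of $A$ and whose closure $X$ lies in $G$.
Assume that its boundary $\Gamma$ consists of finitely many disjoint, piecewise $C^1$ Jordan
curves, oriented so that the set lies to their left. For example, $X$ might be a neighborhood of
$W(A)$ with disks removed around some poles of $f$. For a scalar or vector function $g$, put
\[
\| g \|_\Gamma^2 := \frac{1}{|\Gamma|} \int_\Gamma \| g(z) \|^2 \, |dz| ,
\]
where $|\Gamma|$ is the length of $\Gamma$. Let $\cH$ be the Hardy--Smirnov space of functions
analytic inside $X$ with square integrable boundary values. It is a closed subspace of
$L^2(\Gamma)$ on which Cauchy's theorem and Cauchy's formula hold \cite[Ch.~10]{Duren}.

We measure the resolvent by
\begin{equation}
\Lambda := \frac{|\Gamma|}{2\pi} \max_{\|v\|=1}
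\max \left\{ \| (zI-A)^{-1} v \|_\Gamma , \ \| (zI-A)^{-*} v \|_\Gamma \right\} . \label{Lambda}
\end{equation}
This is at most the familiar constant $\frac{|\Gamma|}{2\pi} \max_\Gamma \|(zI-A)^{-1}\|$ of
pseudospectral bounds. By the Cauchy--Schwarz inequality,
\begin{equation}
\left\| \frac{1}{2\pi i} \int_\Gamma (zI-A)^{-1} g(z) \, dz \right\| \le \Lambda \|g\|_\Gamma .
\label{CS}
\end{equation}
In particular, $\|\phi(A)\| \le \Lambda \|\phi\|_\Gamma$ for $\phi \in \cH$, and $\Lambda \ge 1$.

Let $I_{m+1,m}$ be the identity with a row of zeros appended, and let
$T(z) := zI_{m+1,m}-H_{m+1,m}$. For a vector $c \in \C^m$ and a vector function $y \in \cH^m$,
define the {\em residual}
\begin{equation}
r(z) := f(z) e_1 - I_{m+1,m} c - T(z) y(z) . \label{residual}
\end{equation}
By (\ref{arnoldi}), $Q_{m+1}r(z) = f(z)b - Q_mc - (zI-A)Q_my(z)$. Multiply by $(zI-A)^{-1}$ and
integrate. The integral of $y$ vanishes, leaving
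\begin{equation}
f(A)b - Q_m c = \frac{1}{2\pi i} \int_\Gamma (zI-A)^{-1} Q_{m+1} r(z) \, dz . \label{identity}
\end{equation}
So every choice of $y$ gives a bound $\Lambda\|r\|_\Gamma$ for the error in $Q_mc$. We make this
bound as small as possible.

\begin{center}
\begin{tabular}{|l|} \hline
{\bf Arnoldi-MR Algorithm:} \\
 \\
Compute $Q_{m+1}$ and $H_{m+1,m}$ by $m$ Arnoldi steps. \\
Find $c \in \C^m$ and $y \in \cH^m$ that minimize
$\| f e_1 - I_{m+1,m} c - T y \|_\Gamma$. \\
Return $x_m^{MR} := Q_m c$, together with the minimum value $\rho_m$. \\ \\
\hline
\end{tabular}
\end{center}

This is a linear least squares problem that involves only $f$, $\Gamma$, and $H_{m+1,m}$. The
matrix $T(z)$ has full column rank for every $z$, so $T\cH^m$ is closed and the minimum is
attained. The minimizer is unique, since (\ref{identity}) with $f$ replaced by $0$ shows that
$I_{m+1,m}c+Ty=0$ forces $c=0$. In a computation one would restrict the entries of $y$ to a
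finite dimensional space of polynomials or rational functions. The identity (\ref{identity})
remains valid, and the restricted minimizers converge to the true one as these spaces increase
to a dense subspace of $\cH$.

When $X$ is the unit disk the method has a simple meaning. Write $f=\sum f_jz^j$,
$y=\sum y_jz^j$, and $y_{-1}=c$. Then
\[
\|r\|_\Gamma^2 = \sum_{j \ge 0} \| f_j b + A Q_m y_j - Q_m y_{j-1} \|^2 .
\]
Thus Arnoldi-MR carries out Horner's rule inside $\cK_m$ with the smallest possible sum of
squared defects.

\begin{proposition} \label{prop:res}
We have $\| f(A)b - x_m^{MR} \| \le \Lambda \rho_m$ and $\rho_{m+1} \le \rho_m$. If
$f-p=uw$, where $p \in \cP_{m-1}$, $u \in \cP_m$, and $w$ is analytic near $X$, then
\begin{equation}
\rho_m \le \| u(A) b \| \, \| w \|_\Gamma . \label{factorbound}
\end{equation}
\end{proposition}

\begin{proof}
The first inequality follows from (\ref{CS}) and (\ref{identity}), and the second by appending
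zeros to $c$ and $y$. For $v \in \cP_m$, let $v[z,\zeta] := (v(z)-v(\zeta))/(z-\zeta)$. Then
$v[z,A]b$ is a polynomial in $z$ with values in $\cK_m$, and $(zI-A)v[z,A]b = v(z)b-v(A)b$.
Choose $c$ and $y$ so that
\[
Q_m c = p(A)b , \qquad Q_m y(z) = p[z,A]b + w(z)\, u[z,A]b .
\]
This gives $Q_{m+1}r(z) = w(z)u(A)b$, which proves (\ref{factorbound}).
\end{proof}

With $u=1$, (\ref{factorbound}) bounds $\rho_m$ by the error of best polynomial approximation to
$f$ on $X$. With $f=N/D$, $u=N-Dp$, and $w=1/D$, it bounds $\rho_m$ by a multiple of the
Arnoldi-OR residual. For general $f$ we need a replacement for the factor $1/D$. It may depend
on $p$, but the variation of its modulus must be controlled independently of the degree of $p$.

\section{Error Bounds for Arnoldi-MR and Arnoldi-FA} \label{sec:bounds}
We first show that a nearly optimal polynomial can be chosen to interpolate $f$. We then show
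that every interpolation error has a factorization of the required kind.

\subsection{Nearly Optimal Interpolants}
When $A$ is Hermitian and $f$ is real on the spectral interval, the optimal polynomial
interpolates $f$ at $k$ points, because its error must change sign $k$ times. This argument is
not available in the complex plane, so we choose the nodes at random. The averaging identity in
the proof is the one underlying volume sampling for least squares problems \cite{BT,DW}. We
apply it to polynomials divided by the optimal error function. Bessel's inequality then gives a
constant that does not grow with $k$.

\begin{lemma} \label{lem:interp}
For every $k \ge 1$ there is a $p \in \cP_{k-1}$ such that $f-p$ has at least $k$ zeros in $X$
and $\| f(A)b - p(A)b \| \le \Lambda E_k$.
\end{lemma}

\begin{proof}
Let $p_*$ be an optimal polynomial, $h := f-p_*$, and $\eta := h(A)b$, so that $\|\eta\|=E_k$.
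If $h$ has at least $k$ zeros in $X$, take $p=p_*$. Otherwise write $h=\omega h_0$, where $h_0$
has no zeros in $X$ and $\omega$ is a polynomial of degree $k-d$, $d \ge 1$, with all its zeros
in $X$.

Let $\phi_1,\ldots,\phi_d$ be a basis of $V := \{ v/h_0 : v \in \cP_{d-1} \}$ that is
orthonormal for $\|\cdot\|_\Gamma$. Since $f$ is not a polynomial, $1 \notin V$. Hence
$1 \in \gamma\phi_0+V$, where $0<\gamma \le 1$ and $\phi_0$ has norm one and is orthogonal to
$V$. All of the $\phi_j$ are analytic near $X$.

For $\zeta=(\zeta_1,\ldots,\zeta_d) \in \Gamma^d$ and $0 \le j \le d$, let $D_j(\zeta)$ be the
determinant of the $d$ by $d$ matrix $[\phi_i(\zeta_l)]$ in which the index $i=j$ is omitted.
Give $\Gamma^d$ the product of normalized arc length measures. Expanding the determinants and
using orthonormality (Andr\'eief's identity), we get
\begin{equation}
\int_{\Gamma^d} D_i \overline{D_j} = d! \, \delta_{ij} . \label{andreief}
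\end{equation}
If the $\zeta_l$ are distinct, then $D_0(\zeta)$ is a nonzero multiple of a Vandermonde
determinant, and we may define
\[
\psi_\zeta := \gamma \sum_{j=0}^d (-1)^j \frac{D_j(\zeta)}{D_0(\zeta)} \, \phi_j .
\]
This function vanishes at each $\zeta_l$, where the sum is the expansion of a determinant with
two equal rows. It lies in $1+V$, so $\psi_\zeta=1-v_\zeta/h_0$ for some
$v_\zeta \in \cP_{d-1}$.

Draw $\zeta$ from the probability density $|D_0|^2/d!$. By (\ref{andreief}),
\[
\mathbb{E}\, \| \psi_\zeta(A) \eta \|^2 = \gamma^2 \sum_{j=0}^d \| \phi_j(A) \eta \|^2 .
\]
Write $dz = i\sigma(z)|dz|$, where $\sigma$ is the outward unit normal. By Cauchy's formula,
the vectors $\phi_j(A)\eta$ are the Fourier coefficients of the function
$\frac{|\Gamma|}{2\pi}\sigma(z)(zI-A)^{-1}\eta$ with respect to the orthonormal functions
$\overline{\phi_j}$. Bessel's inequality and (\ref{Lambda}) bound the last sum by
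$\Lambda^2\|\eta\|^2$.

So $\|\psi_\zeta(A)\eta\| \le \Lambda E_k$ for some $\zeta$ with distinct entries. The
polynomial $p := p_*+\omega v_\zeta$ lies in $\cP_{k-1}$, and $f-p=h\psi_\zeta$. This function
has at least $(k-d)+d$ zeros in $X$, and $(f-p)(A)b=\psi_\zeta(A)\eta$.
\end{proof}

\subsection{Factoring the Interpolation Error}
Write $\delta(z) := \dist(z,\partial G)$. For functions without zeros, the next lemma is a form
of a classical distortion theorem \cite[Thm.~5.1]{Hayman}. We need to allow zeros, so we give a
proof.

\begin{lemma} \label{lem:valent}
Let $g$ be analytic in $G$ and take each value at most $\nu$ times there. Let $w$ be $g$ divided
by the monic polynomial formed from the zeros of $g$ in $G$. Then
$|w'(z)/w(z)| \le (2\pi+1)\nu/\delta(z)$ for all $z \in G$.
\end{lemma}

\begin{proof}
Take a disk centered at $z$, with radius slightly less than $\delta(z)$ and with no zero of $g$
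on its boundary. After a translation and a scaling it is the unit disk, and we must show that
$|w'(0)/w(0)| \le (2\pi+1)\nu$.

Let $B$ be the Blaschke product formed from the zeros of $g$ in the unit disk. Put $w_0 := g/B$,
and scale $g$ so that $|w_0(0)|=1$. Let $M(t,g)$ be the mean of $\log^+|g|$ on the circle
$|z|=t$. By Jensen's formula, the mean of $\log|g-e^{i\varphi}|$ increases by at most
$\nu\log(1/t)$ between radius $t<1$ and radius $1$. The average of $\log|\zeta-e^{i\varphi}|$
over $\varphi$ is $\log^+|\zeta|$, so $M(1,g) \le M(t,g)+\nu\log(1/t)$. Since $|B| \le 1$ in the
disk, with equality on the unit circle,
\begin{equation}
M(1,w_0) \le M(t,w_0) + \nu \log(1/t) . \label{growth}
\end{equation}

The function $U := \log|w_0|$ is harmonic and has mean zero on each circle, so $M(t,w_0)$ is
half the mean of $|U|$. Moreover, $U$ on the circle $|z|=t$ is the convolution of its boundary
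values with $P_t-a$, where $P_t$ is the Poisson kernel and $a$ is any constant. For
$a=P_t(\pi/2)$, the kernel $P_t-a$ has the sign of $\cos\theta$, and
\[
\frac{1}{2\pi} \int_0^{2\pi} | P_t(\theta)-a | \, d\theta
= \frac{1}{2\pi} \int_0^{2\pi} P_t(\theta) \sgn(\cos\theta) \, d\theta
= \frac4\pi \arctan t .
\]
Hence $M(t,w_0) \le \frac4\pi (\arctan t) M(1,w_0)$. Insert this in (\ref{growth}), divide by
$1-t$, and let $t \to 1$. The result is $M(1,w_0) \le \pi\nu/2$, and therefore
\[
\left| \frac{w_0'(0)}{w_0(0)} \right|
= \left| \frac1\pi \int_0^{2\pi} U(e^{i\theta}) e^{-i\theta} \, d\theta \right|
\le 4 M(1,w_0) \le 2\pi\nu .
\]
Finally, $w/w_0$ is a constant times at most $\nu$ factors of the form $(1-\bar\zeta z)^{-1}$
with $|\zeta|<1$ or $(z-\zeta)^{-1}$ with $|\zeta|>1$. The logarithmic derivative of each has
modulus at most $1$ at the origin.
\end{proof}

The {\em quasihyperbolic diameter} of a compact set $S \subset G$ is
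\[
\Delta(S) := \sup_{z,z' \in S} \ \inf \int \frac{|d\zeta|}{\delta(\zeta)} ,
\]
where the infimum is over paths in $G$ from $z$ to $z'$. It plays the role of the logarithm of
a condition number. For instance, if $G$ is the right half-plane, the metric is the hyperbolic
one, and the disk with diameter $[\lambda,\kappa\lambda]$ has $\Delta=\log\kappa$.

\begin{lemma} \label{lem:factor}
Let $s \ge s_k$ be an integer. Suppose that $p \in \cP_{k-1}$ and that $f-p$ has at least $k$
zeros in $G$. Then $f-p=uw$, where $u \in \cP_{k+s}$ has all its zeros in $G$ and $w$ is
analytic and has no zeros in $G$. For every compact $S \subset G$,
\begin{equation}
\left| \frac{w(z)}{w(z')} - 1 \right| \le e^{\mu} - 1 \quad (z,z' \in S), \qquad
\mu := (2\pi+1)(s+1)\Delta(S) . \label{distortion}
\end{equation}
\end{lemma}

\begin{proof}
Form $u$ from all the zeros of $f-p$ in $G$, and form $\omega \in \cP_{k-1}$ from $k-1$ of
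them. Let $g := (f-p)/\omega$. For any constant $a$, the function
$\omega \cdot (g-a)=f-(p+a\omega)$ has at most $k+s$ zeros in $G$. So $g$ takes each value at
most $s+1$ times, and Lemma~\ref{lem:valent} bounds $|w'/w|$ by $(2\pi+1)(s+1)/\delta$. Now use
$w(z)/w(z')=\exp \int_{z'}^z w'/w$, which holds along any path in $G$.
\end{proof}

Functions with a bound on the number of zeros of $f-p$ are studied by Friedland and Yomdin
\cite{FY}. They use the same division for Taylor polynomials, and they prove a distortion
theorem whose exponent is proportional to the total number of zeros. Here it is essential that
only the excess appears in (\ref{distortion}).

\subsection{Arnoldi-MR}

\begin{theorem} \label{thm:MR}
Let $k \ge 1$ and let $s \ge s_k(f,G)$ be an integer. For every $m \ge k+s$,
\[
\| f(A)b - x_m^{MR} \| \le \Lambda \rho_m \le \Lambda^3 e^{8(s+1)\Delta(X)} E_k .
\]
\end{theorem}

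\begin{proof}
Take $p$ from Lemma~\ref{lem:interp} and factor $f-p=uw$ as in Lemma~\ref{lem:factor}. Scale
the factors so that $\min_X|w|=1$. Then $\|w\|_\Gamma \le e^{8(s+1)\Delta(X)}$ and
$\|w(A)^{-1}\| \le \Lambda$. Hence
$\|u(A)b\| = \|w(A)^{-1}(f-p)(A)b\| \le \Lambda^2E_k$. Apply Proposition~\ref{prop:res}.
\end{proof}

No assumption has been made about $W(A)$ or about the eigenvalues of $H_m$. Since
$E_k \le \min_p \|f(A)-p(A)\|$, the bounds of \cite[Sec.~3]{CGW} in terms of eigenvalues and
spectral sets carry over to analytic $f$, with this constant and this delay.

\subsection{Arnoldi-FA}
If the eigenvalues of $H_m$ lie inside $X$, then the argument that gave (\ref{identity}),
applied to the first $m$ rows of (\ref{residual}), shows that
\[
\| x_m^{FA} - x_m^{MR} \| \le \Lambda(H_m) \, \rho_m ,
\]
where $\Lambda(H_m)$ is (\ref{Lambda}) with $H_m$ in place of $A$. So the minimal residual
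controls Arnoldi-FA whenever the resolvent of $H_m$ is of moderate size on $\Gamma$. When
$W(A) \subset G$, a direct argument gives a better constant.

For a compact convex set $\Omega$ with more than one point, let $\Psi$ map $\{|\zeta|>1\}$
conformally onto $\C \setminus \Omega$, with $\Psi(\infty)=\infty$. For $R>1$, let $\Omega_R$ be
the complement of $\Psi(\{|\zeta|>R\})$.

\begin{theorem} \label{thm:FA}
Suppose that $W(A) \subset G$, and put $\Delta := \Delta(W(A))$. Let $k \ge 1$ and let
$s \ge s_k(f,G)$ be an integer. For every $m \ge k+s$,
\begin{equation}
\| f(A)b - x_m^{FA} \| \le \left( 9 e^{8(s+1)\Delta} - 8 \right) E_k . \label{FA1}
\end{equation}
If $W(A) \subset \Omega$ and $\Omega_R \subset G$, then for every $j \ge 0$,
\begin{equation}
\| f(A)b - x_{k+s+j}^{FA} \| \le
\frac{10\, e^{8(s+1)\Delta(\Omega_R)}}{1-1/R} \, R^{-j} E_k . \label{FA2}
\end{equation}
\end{theorem}

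\begin{proof}
We first choose the contour. Let $z_1$ be a point of $W(A)$ at which $\delta$ takes its minimum
value $\delta_1$, and let $a := \max_{z \in W(A)}|z-z_1|$. Along a path that starts at $z_1$ we
have $\delta \le \delta_1+\ell$ at arc length $\ell$. Hence $\Delta \ge \log(1+a/\delta_1)$.

For $0<t<\delta_1$, take $X := \{z : \dist(z,W(A)) \le t\}$. This convex set lies in a disk of
radius $a+t$, so $|\Gamma| \le 2\pi(a+t)$. Let $v$ be a unit vector, let $z \in \Gamma$ have
outward normal $\sigma$, and put $x := (zI-A)^{-1}v$. Then
\[
\re ( \sigma \, v^* x ) = \re \left( \bar\sigma \, x^* (zI-A) x \right) \ge t \|x\|^2 ,
\qquad \int_\Gamma \sigma \, v^* x \, |dz| = 2\pi .
\]
So $\int_\Gamma \|x\|^2|dz| \le 2\pi/t$, and the same reasoning applies to $A^*$. It follows
that $\Lambda^2 \le |\Gamma|/(2\pi t) \le 1+a/t$. In the bounds below we may let
$t \to \delta_1$, and so replace $\Lambda$ by $e^{\Delta/2}$.

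Take $p$ from Lemma~\ref{lem:interp} and factor $f-p=uw$ as in Lemma~\ref{lem:factor}. Scale
$w$ so that it equals $1$ at a point where $|w|$ attains its minimum on $W(A)$. Let $\mu$ be as
in (\ref{distortion}) with $S=W(A)$. On $W(A)$ we then have $|1/w| \le 1$ and
$|1-1/w| \le |w-1| \le e^\mu-1$. Put $\xi := u(A)b$ and $\eta := w(A)\xi = (f-p)(A)b$. By
(\ref{CP}),
\[
\|\xi\| \le K \|\eta\| , \qquad \|\eta-\xi\| \le K(e^\mu-1)\|\eta\| , \qquad
\| w(H_m)-I \| \le K(e^\mu-1) .
\]
Since $p \in \cP_{m-1}$ and $u \in \cP_m$, (\ref{exact}) gives
\begin{align}
f(A)b - x_m^{FA} &= w(A)\xi - Q_m w(H_m) Q_m^* \xi \label{FAerror} \\
&= (I-Q_mQ_m^*)\eta + Q_mQ_m^*(\eta-\xi) - Q_m ( w(H_m)-I ) Q_m^* \xi . \nonumber
\end{align}
Because $K+K^2<9$ and $\|\eta\| \le \Lambda E_k$, we obtain
\begin{equation}
\| f(A)b - x_m^{FA} \| \le e^{\Delta/2} ( 9e^\mu - 8 ) E_k . \label{FA3}
\end{equation}
This implies (\ref{FA1}), since $2\pi+1+\frac12<8$.

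For (\ref{FA2}) we expand $w$ in the Faber polynomials $F_i$ of $\Omega$, as is done for $f$
itself in \cite{BR}. We have $w=\sum_i c_iF_i$ near $\Omega$, with
\[
|c_i| \le R^{-i} \max_{\Omega_R} |w| \le R^{-i} e^{(2\pi+1)(s+1)\Delta(\Omega_R)} .
\]
It is shown in \cite{Beckermann} that $\|F_i(M)\| \le 2$ whenever $W(M) \subset \Omega$. Insert
the series in (\ref{FAerror}) with $m=k+s+j$. The terms with $i<j$ cancel by (\ref{exact}),
because $uF_i \in \cP_{m-1}$. The remaining terms have total norm at most
$4\|\xi\|\sum_{i \ge j}|c_i|$. Now use $\|\xi\| \le K\Lambda E_k$, $4K<10$, and
$\Delta \le \Delta(\Omega_R)$.
\end{proof}

For fixed $s$, the constant in (\ref{FA1}) tends to $1$ as $\Delta \to 0$. This agrees with the
experiments in \cite[Sec.~4]{CGW}, in which the Arnoldi-FA curve approaches the optimal one as
the poles move away from $W(A)$. By (\ref{FA2}), a bounded excess also allows the optimal
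approximation itself to be computed, to any fixed accuracy relative to $E_k$, with a fixed number
of extra steps.

\begin{corollary} \label{cor:lag}
Suppose that $s := \sup_k s_k(f,G)<\infty$, that $\Omega_R \subset G$, and that
$0<\epsilon<1$. Put
\[
d := s + \left\lceil \frac{1}{\log R} \left( 8(s+1)\Delta(\Omega_R)
+ \log \frac{10}{\epsilon(1-1/R)} \right) \right\rceil .
\]
Then for every $A$ with $W(A) \subset \Omega$, every $b$, and every $k \ge 1$,
\begin{gather*}
\| f(A)b - Q_kQ_k^* x_{k+d}^{FA} \| \le \sqrt{1+\epsilon^2} \, E_k , \\
(1-\epsilon) \| f(A)b - x_k^{FA} \| \le \| x_{k+d}^{FA} - x_k^{FA} \|
\le (1+\epsilon) \| f(A)b - x_k^{FA} \| .
\end{gather*}
\end{corollary}

\begin{proof}
By (\ref{FA2}), $\|f(A)b-x_{k+d}^{FA}\| \le \epsilon E_k \le \epsilon\|f(A)b-x_k^{FA}\|$. The
first claim follows from the Pythagorean theorem and the second from the triangle inequality.
\end{proof}

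The second conclusion justifies, for these functions, the common practice of estimating the
error by the difference of two iterates a fixed number of steps apart.

\section{Examples} \label{sec:examples}

\subsection{Rational and Meromorphic Functions}
Let $f=N/D$ in lowest terms, and let $G$ be the plane with the poles removed. The zeros of $f-p$
are those of $N-Dp$, so
\[
s_k = \max \{ \deg D-1 , \ \deg N-k \} .
\]
When $\deg N \le \deg D$, this is the number of extra steps used by Arnoldi-OR.
Theorem~\ref{thm:delay} below shows that it cannot be reduced, even if optimality is relaxed by
a constant factor.

The next result covers functions with infinitely many poles, such as $\tanh z$ and
$1/(1 \pm e^z)$. In Theorem~\ref{thm:MR}, some of these poles may lie in $W(A)$.

\begin{proposition}
Let $f$ be meromorphic in $\C$ with at least one pole, and let $G$ be a bounded domain that
contains no pole. Then $\sup_k s_k<\infty$.
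\end{proposition}

\begin{proof}
Let $G \subset \{|z| \le a\}$ and let $z_0$ be a pole. Choose $t>|z_0|+2a$ so that there is no
pole on $|z|=t$, and let $J$ be the number of poles in $|z|<t$, with multiplicity. There is a
$v \in \cP_{J-1}$ such that the only pole of $vf$ in this disk is a simple one at $z_0$, with
residue $\gamma \neq 0$.

Suppose that $f-p$ has $k+J$ zeros in $G$, where $p \in \cP_{k-1}$, and let $\omega$ be the
monic polynomial formed from them. Then $vp/\omega=O(z^{-2})$ at infinity, so
\[
\frac{1}{2\pi i} \int_{|z|=t} \frac{vf}{\omega} \, dz
= \frac{1}{2\pi i} \int_{|z|=t} \frac{v(f-p)}{\omega} \, dz = \frac{\gamma}{\omega(z_0)} .
\]
The left side is $O((t-a)^{-k})$, uniformly in $\omega$. The right side has modulus at least
$|\gamma|(|z_0|+a)^{-k-J}$. This is impossible for large $k$, so $s_k \le J-1$ for large $k$.
The other $s_k$ are finite because $k+s_k$ is nondecreasing.
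\end{proof}

\subsection{Fractional Powers and the Logarithm}
For the next three examples we use the complex Rolle theorem of Voorhoeve \cite{Voorhoeve}; see
also \cite{KY}. Let $V(h)$ denote the total variation of $\arg h$ along a given path.

\begin{lemma}[Voorhoeve] \label{lem:rolle}
Let $h$ be analytic near a path on which neither $h$ nor $h'$ vanishes. If the path is a
segment, then $V(h) \le V(h')+\pi$. If it is the boundary of a convex polygon, then
$V(h) \le V(h')+2\pi$.
\end{lemma}

\begin{proof}
Parametrize a segment by arc length and let $F(t) := h(z(t))$. Let $\theta$ and $\varphi$ be
continuous arguments of $F$ and $F'$, so that $\theta'=|F'/F|\sin(\varphi-\theta)$. The function
$\beta := \dist(\varphi-\theta,2\pi\mathbb{Z})$ is Lipschitz and takes values in $[0,\pi]$.
Almost everywhere,
\[
\beta' = (\varphi'-\theta') \sgn \sin(\varphi-\theta) \le |\varphi'| - |\theta'| .
\]
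Thus $V(h) \le V(h')+\beta(\mbox{start})-\beta(\mbox{end})$. At a corner of a polygon, $\beta$
jumps by at most the exterior angle, and the exterior angles add up to $2\pi$.
\end{proof}

Note also that $V(z-\zeta) \le \pi$ on a segment, and $V(z-\zeta) \le 2\pi$ on the boundary of a
convex polygon, for any point $\zeta$ off the path.

\begin{theorem} \label{thm:powers}
Let $G$ be the open right half-plane. Let $f(z)=\log z$, or $f(z)=z^\alpha$ with
$-2<\alpha<1$ and $\alpha \neq 0$ (principal branches). Then $s_k=0$ for all $k$. If $W(A)$ lies
in the closed disk with diameter $[\lambda,\kappa\lambda]$, where $\lambda>0$ and
$\kappa \ge 1$, then
\[
\| f(A)b - x_k^{FA} \| \le 9 \kappa^{5/2} E_k \quad \mbox{for all } k \ge 1 .
\]
\end{theorem}

\begin{proof}
Since $f$ is one-to-one in $G$, $s_1=0$. Let $k \ge 2$ and $0 \neq p \in \cP_{k-1}$. For the
power put $h := 1-z^{-\alpha}p$ and $\gamma := \alpha+1$. For the logarithm put
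$h := \log z-p$ and $\gamma := 1$. In both cases $h$ has the same zeros as $f-p$, and
$h'=z^{-\gamma}v$, where $-1<\gamma<2$ and $v$ is a nonzero polynomial of degree $d \le k-1$.

Enclose any $Z$ of these zeros in a rectangle $[\epsilon,t] \times [-t,t]$ whose boundary avoids
the zeros of $h$ and $v$. On the left side, $V(h') \le \pi(d+|\gamma|)$. On the other three
sides $h''/h'=(d-\gamma)/z+O(t^{-2})$, so they contribute at most $\pi|d-\gamma|+O(1/t)$.
Letting $t \to \infty$, the argument principle and Lemma~\ref{lem:rolle} give
\[
Z \le 1 + \tfrac12 \left( d + |\gamma| + |d-\gamma| \right) .
\]
The right side is $1+d+|\gamma|$ if $\gamma \le 0$, and $1+\max\{d,\gamma\}$ if $\gamma>0$. In
both cases it is less than $k+1$, so $s_k=0$.

The polynomial $u$ in Lemma~\ref{lem:factor} therefore has degree exactly $k$. For any constant
$a$, the function $u \cdot (w-a)=f-(p+au)$ has at most $k+1$ zeros, since $s_{k+1}=0$. So $w$ is
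one-to-one in $G$ and omits $0$. Koebe's one-quarter theorem gives $|w'(z)/w(z)| \le 2/\re z$.
Hence (\ref{distortion}) and (\ref{FA3}) hold with $\mu=2\Delta$, and $\Delta \le \log\kappa$.
\end{proof}

Every matrix with positive definite Hermitian part satisfies the hypothesis for some $\lambda$
and $\kappa$. For Hermitian $A$ one may take $\kappa$ to be the condition number. In that case
the constant $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ of \cite{ChenPersson} is better, for the
functions treated there.

\subsection{Matrix Exponential}
The following is a case of the classical count of zeros of exponential sums in a strip
\cite[Part~III, Problem~206.2]{PS}.

\begin{proposition}
For $f(z)=e^z$ and $G=\{|\im z|<\tau\}$, we have
$\max_k s_k = s_1 = \lceil \tau/\pi \rceil - 1$.
\end{proposition}

\begin{proof}
Let $h := e^z-p$ with $0 \neq p \in \cP_{k-1}$. Enclose any $Z$ zeros of $h$ in $G$ in a
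rectangle $[-t,t] \times [-\tau',\tau']$, $\tau'<\tau$, whose boundary avoids the zeros of $h$
and $p-p'$. On a horizontal side $\arg e^{-z}$ is constant, and $(e^{-z}h)'=e^{-z}(p-p')$. So
Lemma~\ref{lem:rolle} gives $V(h) \le k\pi$ there. As $t \to \infty$, the net change of $\arg h$
tends to $2\tau'$ on the right side and to $0$ on the left side. Thus
$Z \le k+\tau'/\pi<k+\tau/\pi$. For $k=1$, equality follows from the periodicity of $e^z$.
\end{proof}

In particular, no extra steps are needed if the skew-Hermitian part of $A$ has norm less than
$\pi$.

\subsection{Solutions of Linear Differential Equations}
Lemma~\ref{lem:rolle} can be applied repeatedly. This gives a bounded excess for algebraic
functions, sines and cosines, Bessel functions, the $\varphi$-functions of exponential
integrators, and their sums and products.

\begin{proposition}
Let $G$ be bounded and convex, and let $f$ be analytic near $\overline G$. If $Lf=0$ for a
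nonzero linear differential operator $L$ with polynomial coefficients, then
$\sup_k s_k<\infty$.
\end{proposition}

\begin{proof}
Enclose $\overline G$ in the interior of a closed convex polygon near which $f$ is analytic, and
whose boundary avoids the zeros of the leading coefficient of $L$. In a thin convex neighborhood
of each side, $L$ has a Frobenius factorization
$L=g_\ell \,\partial\, g_{\ell-1} \cdots \partial\, g_0$, where $\partial=d/dz$. The $g_i$ are
meromorphic and not identically zero; they are formed from Wronskians of a basis of solutions
\cite[Ch.~5]{Ince}. Dilate the polygon about an interior point. There is a compact interval of
dilation factors near $1$, of positive length, for which each side stays in its neighborhood and
avoids the zeros and poles of its $g_i$. On these sides the $V(g_i)$ are uniformly bounded.

Given $p \in \cP_{k-1}$, define near each side $h_0 := f-p$ and $h_{i+1} := (g_ih_i)'$. Then
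$g_\ell h_\ell=-Lp$ is a polynomial of degree at most $k+O(1)$, the same for all sides. Choose a
dilation factor in the interval for which the sides avoid the zeros of every
$h_i \not\equiv 0$. With the convention $V(0)=0$, Lemma~\ref{lem:rolle} gives
$V(h_i) \le V(g_i)+V(h_{i+1})+\pi$ on each side. (If $h_{i+1} \equiv 0$, then $g_ih_i$ is
constant and the inequality is immediate.) Summing over $i$ and over the sides, we get
\[
V(f-p) \le V(Lp) + O(1) \le 2\pi k + O(1)
\]
on the whole boundary, with constants independent of $k$ and $p$. The argument principle
completes the proof.
\end{proof}

\subsection{Functions with Large Excess}
Analyticity alone does not bound the excess. If $0 \in G$ and $f(z)=\sum_j z^{j!}/(j!)!$, then
$k+s_k \ge (j+1)!$ for $k=j!+1$. By Theorem~\ref{thm:delay}, no fixed multiple of $k$ steps
suffices for this entire function.

The excess is also unbounded over the class of Stieltjes functions. Let $G$ lie in the right
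half-plane, let $z_0 \in G$ be nonreal, and fix $s$. For large $\ell$ there are points
$t_0<\cdots<t_s$ in $(-1,0)$ at which $(t_i-z_0)^\ell$ is real and alternates in sign. The
residues of $(z-z_0)^\ell/\prod_i(z-t_i)$ then all have the same sign, so
\[
\pm \frac{(z-z_0)^\ell}{\prod_i (z-t_i)} = \sum_{i=0}^s \frac{c_i}{z-t_i} - p(z) ,
\qquad c_i>0 , \quad \deg p = \ell-s-1 .
\]
The sum is a Stieltjes function with $s_{\ell-s} \ge s$. So the theorem of \cite{Schweitzer}
does not extend to complex non-Hermitian matrices with any delay that is uniform over that
class.

\section{Constructing problems for which the bounds are sharp} \label{sec:sharp}

\subsection{The Number of Steps}
We construct two problems that cannot be distinguished after $m$ steps. As in
\cite[Sec.~5]{CGW}, we use the fact that the eigenvalues of a Hessenberg matrix can be assigned
through its last column \cite{ParlettStrang}.

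\begin{theorem} \label{thm:delay}
Let $k \ge 1$ and $1 \le m<k+s_k(f,G)$, where $s_k=\infty$ is allowed. There are matrices $A$
and $\tilde A$ of order $m+1$, with eigenvalues in $G$, and a unit vector $b$ such that
\[
A^jb = \tilde A^jb \ \ (0 \le j \le m), \qquad E_k(A,b) = E_k(\tilde A,b) = 0 , \qquad
f(A)b \neq f(\tilde A)b .
\]
If $G$ is convex, both numerical ranges can be taken to lie in $G$.
\end{theorem}

A method that sees the matrix only through $b,Ab,\ldots,A^mb$ returns the same vector for both
problems. On one of them its error is positive while $E_k=0$. So it satisfies no bound $CE_k$,
even if $C$ is allowed to depend on the matrix.

\begin{proof}
There is a polynomial $p$ of degree at most $\min\{k-1,m\}$ such that $f-p$ has zeros
$z_0,\ldots,z_m$ in $G$. For $m \ge k$ this follows from (\ref{excess}), and for $m<k$ from
interpolation. Let $A$ be lower bidiagonal, with diagonal entries $z_0,\ldots,z_m$ and all
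subdiagonal entries equal to $t>0$, and let $b=e_1$. The characteristic polynomial of $A$
divides $f-p$, so $f(A)=p(A)$. The set $W(A)$ lies within distance $t$ of the convex hull of
the $z_i$. For convex $G$ it therefore lies in $G$ if $t$ is small.

For small $\epsilon \neq 0$, Rouch\'e's theorem provides zeros $\tilde z_0,\ldots,\tilde z_m$ of
$f-p-\epsilon$, with $\tilde z_i \to z_i$ as $\epsilon \to 0$. The cofactors of the last column
of $zI-A$ are polynomials of exact degrees $0,1,\ldots,m$. Hence the map from the last column to
the monic characteristic polynomial is an affine bijection. Change the last column of $A$ to
obtain a matrix $\tilde A$ with eigenvalues $\tilde z_i$. Then $\tilde A \to A$ as
$\epsilon \to 0$, so for small $\epsilon$ its eigenvalues, and in the convex case its numerical
range, lie in $G$. Also $f(\tilde A)=p(\tilde A)+\epsilon I$, so $E_k=0$ for both problems.

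The vectors $A^jb$ with $j \le m$ do not involve the last column, so they equal $\tilde A^jb$.
In particular $p(\tilde A)b=p(A)b$, and $f(\tilde A)b=f(A)b+\epsilon b$.
\end{proof}

\subsection{The Constant for Arnoldi-FA}
The next example shows that the factor $8$ in the exponent of (\ref{FA1}) cannot be replaced by
any number less than $1$.

\begin{theorem} \label{thm:constant}
Let $G$ be the open right half-plane. For every integer $s \ge 0$ and every $\Delta>0$, there is
a problem with $s_1(f,G)=s$, $W(A) \subset G$, $\Delta(W(A))=\Delta$, $E_1>0$, and
\[
\| f(A)b - x_{1+s}^{FA} \| \ge \left( \frac{2}{s+3} \right)^{3/2}
\left[ \left( \frac{1+e^\Delta}{2} \right)^{s+1} - 1 \right] E_1 .
\]
\end{theorem}

\begin{proof}
Put $m := s+1$, $n := m+1$, $a := (1+e^\Delta)/2$, and $f(z) := (1-a/z)^m$. Then $s_1=s$. Let
$S$ be the $n$ by $n$ lower shift matrix. Its numerical range is the disk about $0$ of radius
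$c := \cos\frac{\pi}{n+1}$. Define $A := aI-\frac{a-1}{c}S$. Then $W(A)$ is the disk with
diameter $[1,e^\Delta]$.

The unit vector $v$ with entries $v_j=\sqrt{2/(n+1)}\,\sin\frac{j\pi}{n+1}$ satisfies
$(S+S^*)v=2cv$. Put $q := Sv-cv = cv-S^*v$. Then $v^*q=0$, and the last entry of $q$ is
$cv_n \neq 0$. So $q,S^*q,\ldots,(S^*)^{n-1}q$ form a basis. Let $b$ be a unit vector
orthogonal to the first $n-1$ of these vectors. It is not orthogonal to the last one, so
$b_1 \neq 0$. Hence $\cK_m$ has dimension $n-1$ and equals $q^\perp$, which contains $v$.

Since $A^*v=v+\frac{a-1}{c}q$, we have $v^*Q_mH_m=v^*AQ_m=v^*Q_m$. The vector
$\xi := (A-aI)^mb$ is a nonzero multiple of $e_n$, and $Ae_n=ae_n$. Thus $f(A)b=a^{-m}\xi$, and
$0<E_1 \le a^{-m}\|\xi\|$. On the other hand, (\ref{exact}) gives
$x_m^{FA}=Q_mH_m^{-m}Q_m^*\xi$, so $v^*x_m^{FA}=v^*\xi$. It follows that
\[
\| f(A)b - x_m^{FA} \| \ge (1-a^{-m}) \, |v^*\xi| = (1-a^{-m}) \, v_n \|\xi\|
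\ge v_n (a^m-1) E_1 .
\]
Finally, $\sin\frac{\pi}{n+1} \ge \frac{2}{n+1}$ gives $v_n \ge (2/(s+3))^{3/2}$.
\end{proof}

\subsection{The Residual}
Our last construction needs no assumption on the excess. By (\ref{CS}), $X$ is a
$\Lambda$-spectral set for $A$; that is, $\|\phi(A)\| \le \Lambda\max_X|\phi|$ for all $\phi$
analytic near $X$. We show that this information, together with $H_{m+1,m}$, is essentially
compatible with an optimal error as large as $\rho_m$.

\begin{theorem} \label{thm:residual}
Let $0<\theta<1$. There are a matrix $\tilde A$, possibly of a different order, and a unit
vector $\tilde b$ such that $m$ Arnoldi steps produce the same matrix $H_{m+1,m}$ as for $A$
and $b$, the set $X$ is a $(\Lambda/\theta)$-spectral set for $\tilde A$, and
$E_m(\tilde A,\tilde b) \ge \theta\rho_m$.
\end{theorem}

\begin{proof}
Let $P(z)=(p_0(z),\ldots,p_m(z))$ be the row of Arnoldi polynomials, $q_{j+1}=p_j(A)b$. By
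(\ref{arnoldi}), $PT=0$, and $Pe_1=1$. The square matrix $[e_1,T(z)]$ is triangular with
constant nonzero diagonal, so its inverse is a polynomial in $z$. It follows that
$\cN := \{ r \in \cH^{m+1} : Pr=0 \}$ equals $T\cH^m$. For $h \in \cH$ define the Hilbert norm
\[
|h|_* := \dist( h e_1 , \cN ) = \min \{ \|r\|_\Gamma : r \in \cH^{m+1} , \ Pr = h \} .
\]
Then $\rho_m=\min_{p \in \cP_{m-1}}|f-p|_*$. For $u \in \cP_m$,
\begin{equation}
|u|_* \le \| u(A)b \| \le \Lambda |u|_* . \label{equiv}
\end{equation}
The first inequality comes from the constant function $r=Q_{m+1}^*u(A)b$. The second comes from
(\ref{identity}) with $f$ replaced by $u$ and $c=0$.

Let $z_1,z_2,\ldots$ be distinct points that are dense in the interior of $X$. Let $\cN_\ell$
consist of those $r \in \cH^{m+1}$ for which $Pr$ vanishes at $z_1,\ldots,z_\ell$, and put
$|h|_\ell := \dist(he_1,\cN_\ell) \le |h|_*$. This depends only on
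$(h(z_1),\ldots,h(z_\ell))$, and it defines a Hilbert norm on $\C^\ell$. Multiplication by an
analytic function $\phi$ preserves $\cN_\ell$, so $|\phi h|_\ell \le |h|_\ell\max_X|\phi|$. The
closed subspaces $\cN_\ell$ decrease to $\cN$, so $|h|_\ell \to |h|_*$. Fix $\ell$ so large that
$|h|_\ell \ge \theta|h|_*$ on the finite dimensional space spanned by $\cP_m$ and $f$.

Evaluation at the $z_i$ now embeds $\cP_m$ in $\C^\ell$. Split $\C^\ell$ into $\cP_m$ and its
orthogonal complement with respect to $|\cdot|_\ell$. Define a new inner product that keeps
these two spaces orthogonal, is unchanged on the complement, and gives $u \in \cP_m$ the norm
$\|u(A)b\|$. By (\ref{equiv}), the new norm lies between $|\cdot|_\ell$ and
$(\Lambda/\theta)|\cdot|_\ell$.

Let $\tilde A$ and $\tilde b$ represent $\mbox{diag}(z_1,\ldots,z_\ell)$ and $(1,\ldots,1)^T$ in
a basis that is orthonormal for the new inner product. The matrix $H_{m+1,m}$ is determined by
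the inner product on $\cP_m$, so it is unchanged. The comparison of norms gives
$\|\phi(\tilde A)\| \le (\Lambda/\theta)\max_X|\phi|$. It also gives
$\|(f-p)(\tilde A)\tilde b\| \ge |f-p|_\ell \ge \theta\rho_m$ for every $p \in \cP_{m-1}$.
\end{proof}

\section{Further Remarks}
The extra steps taken by Arnoldi-OR are one case of a general rule. To compete with the best
polynomial of degree less than $k$, a Krylov method needs as many steps as the largest number of
points at which such a polynomial can agree with $f$. Arnoldi-MR needs no more than this,
whether or not $f$ is analytic on the numerical range. Arnoldi-FA needs no more when
$W(A) \subset G$.

The number of steps is exact, but the constants are worst-case bounds and may be very
pessimistic for particular functions. For the exponential on a long horizontal set, for
example, $\Delta$ grows in proportion to the length, and the constant in (\ref{FA1}) grows
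exponentially. Theorems~\ref{thm:FA} and~\ref{thm:constant} place the best coefficient of
$(s+1)\Delta$ in the exponent between $1$ and $8$, and we have not determined it.

We have also not studied the cost or the numerical stability of Arnoldi-MR. Its least squares
problem is independent of $n$, but it must be discretized, and the size of the discretization
will depend on $f$ and $\Gamma$. An updating scheme like the one based on Givens rotations in
\cite{CGW} would be valuable.

\end{document}
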